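\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Ind{\mathbb{I}}
\def\e{\varepsilon}
\def\g{\gamma}
\def\om{\omega}
\def\La{\Lambda}
\def\LL{\mathcal{L}}
\def\VV{\mathcal{V}}
\def\RR{\mathcal{R}}
\def\F{\mathcal{F}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{On a universal sampling theorem with sparse samples:\\ stable recovery in dense classes with echo degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies dense classes of sequences that can be recovered from sparse subsequences. We construct one increasing family of closed subspaces of $\ell_2$ that approximates every sequence, uniformly over its time shifts. On each subspace, the whole sequence is recovered with a Lipschitz bound in $\ell_2$ from any one-sided arithmetic progression, from any zero-entropy set of positive lower density, and from almost every realization of any nonempty stationary random set. The constants depend on the subspace and on the set. For suitable parameters, they have the optimal order for periodic samples and the optimal exponential rate for independent random samples. Zero entropy cannot be replaced by small entropy. In continuous time, we show that a change of the spectrum on a set of small measure puts any band-limited function from $L_2(\R)$ into a fixed space that is stably sampled by every one-sided equidistant grid, with any real step.
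\end{abstract}

\section{Introduction}
This paper studies whether an arbitrarily small adjustment of a signal can make it stably recoverable from sparse samples, when the sampling set is not known at the time of the adjustment. We show that this is possible for wide families of sampling sets, and we find its cost in noise amplification for periodic and for independent random samples.

For functions with a prescribed spectrum, uniqueness and stability behave differently. There are sparse uniqueness sets for spectra of large measure \cite{La64}, whereas stable sampling requires a density at least proportional to the measure of the spectrum \cite{La67}. There are also sets that serve many spectra at once; see \cite{OU} and the recent paper \cite{BFLT}. We consider the reverse kind of universality, where one class of signals serves many sampling sets.

Our starting point is a theorem of Dokuchaev \cite[Theorems 1, 3, 4]{D16}. For each $m$, he constructed classes $U(\delta,m)$ with a branching spectrum degeneracy, whose union over $\delta>0$ is dense in $\ell_2$ and whose members are determined by their values on $m\Z$. Finitely many values can be estimated with a given accuracy if the noise is small enough. Variants were obtained in \cite{D18a,D18b,D19}. The most general result of this type known to us is \cite[Theorem 1]{D20}. It associates with each observation set that is unbounded in both directions a dense class allowing robust recovery of finite traces, and it has one-sided versions for prediction. In these results the class is built for the given observation set, and no Lipschitz bound for the whole sequence is obtained. For $U(\delta,m)$ such a bound is false (Remark \ref{remOld}).

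We strengthen these results in three ways.
\begin{enumerate}
\item The whole sequence is recovered by a bounded linear operator on each subspace of an increasing family with dense union (Theorems \ref{ThMain} and \ref{ThRec}).
\item The same family serves all one-sided arithmetic progressions, all zero-entropy sets of positive lower density, almost all realizations of each nonempty stationary random set, and any countable list of infinite sets given in advance.
\item There are matching obstructions. Suppose that all unit impulses are to be approximated within a small $\e$. Then the best amplification for the worst residue class modulo $m$ is of order $\sqrt m/\e$ when $2\le m\le \e^{-2}$. If each term is observed independently with probability $p\in(0,1)$, it is $p^{-(1+o(1))/(2\e^2)}$ (Theorem \ref{ThLow} and Corollary \ref{CorOpt}). Moreover, uniqueness always fails for some set of density close to one and of small entropy (Theorem \ref{ThEnt}).
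\end{enumerate}
In continuous time, the class in \cite{D16} depends on the sampling step. Theorem \ref{ThCT} gives one dense class of band-limited functions for all real steps and offsets. It is a union of closed subspaces, on each of which recovery is stable.

Let us describe the method and its sources. Each value of the signal is repeated, with a small amplitude, as a normalized sum of the signal over many remote blocks. Hiding the missing data in a small perturbation of the observed data is already the mechanism of \cite{D16}. Our constraints are weighted parity checks of the kind used in analog erasure coding; see \cite{HGMZ} for the finite-dimensional theory. Some of the blocks are placed at random, and their use against zero-entropy sets follows the idea behind the Kamae--Weiss theorem on subsequences of normal sequences \cite{Ka}. The lower bounds use the contraction argument of the randomized Kaczmarz method \cite{SV}, and the theorem of Marcus, Spielman and Srivastava \cite{MSS} in a way close to the selector results of \cite{BL}. In continuous time, we combine the usual periodization of the spectrum with Zygmund's inequalities for lacunary series.

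\subsubsection*{Some definitions}
Let $\N=\{1,2,\dots\}$ and $\ell_r=\ell_r(\Z)$, and let $e_k$ be the unit impulse at $k$. Norms without a subscript are Hilbert space norms or operator norms. We write $|S|$ for the cardinality of a finite set or the Lebesgue measure of a subset of $\R$, and $\Ind_S$ for the indicator function.

For a linear subspace $U\subset\ell_2$ and $\La\subset\Z$, let $K(U,\La)\in[0,\infty]$ be the least constant such that
\[
\|x\|\le K(U,\La)\,\|x\|_{\ell_2(\La)},\qquad x\in U.
\]
Recovery from $\La$ is \emph{stable} on $U$ if this constant is finite. The quality of approximation by $U$ is measured by
\[
\err(U)=\sup_{k\in\Z}\dist(e_k,U).
\]
Clearly, $\dist(x,U)\le\err(U)\|x\|_{\ell_1}$. Since $\ell_1$ is dense in $\ell_2$, the condition $\err(U_n)\to0$ implies
\begin{equation}\label{unif}
\sup_{s\in\Z}\dist(x(\cdot-s),U_n)\to0\quad\hbox{for every }x\in\ell_2 .
\end{equation}
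For example, a spectral gap of measure $2\pi\delta$ defines a space with $\err(U)=\sqrt\delta$. Finite-dimensional spaces have $\err(U)=1$.

A set $\La\subset\N$ has \emph{zero entropy} (is completely deterministic \cite{Ka}) if every weak limit point of the measures $N^{-1}\sum_{t=1}^N\delta_{\Ind_{\La-t}}$ on $\{0,1\}^\Z$ has zero entropy for the shift. Examples of positive density are the sets $\{\lfloor\alpha k+\beta\rfloor:k\in\N\}$ with real $\alpha\ge1$, $\beta\ge0$, and the squarefree integers. A random set $\La\subset\Z$ is \emph{stationary} if $\La+1$ has the same law as $\La$. It is a \emph{Bernoulli set of density $p$} if it contains each integer independently with probability $p$.

For $f\in L_2(\R)$, let $F(\om)=\F f(\om)=\int f(t)e^{-i\om t}dt$. Let $PW_\Omega$ be the space of all $f\in L_2(\R)$ with $F=0$ outside $[-\Omega,\Omega]$.

\section{The main results}
Throughout this section, we are given numbers $1\ge\g_1>\g_2>\cdots$ tending to zero and arbitrary infinite sets $\La_1,\La_2,\ldots\subset\Z$. Put $g_n=\g_n^2-\g_{n+1}^2$.

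\subsection*{Echo degeneracy for sequences}
\begin{definition}\label{defEcho}
An echo system is a family of pairwise disjoint nonempty finite sets $b\subset\Z$, called blocks, each with an origin $o(b)\in\Z$ and a weight $w(b)>0$. Let $h_b=|b|^{-1/2}\Ind_b$. A sequence $x\in\ell_2$ has echo degeneracy of order $n$ if
\begin{equation}\label{echo}
\langle x,h_b\rangle=\sqrt{w(b)}\,x(o(b))\quad\hbox{for all blocks with }|b|\ge n.
\end{equation}
The set of these sequences is denoted by $U_n$.
\end{definition}
Thus $U_1\subset U_2\subset\cdots$ are closed linear subspaces of $\ell_2$.

\begin{theorem}\label{ThMain}
There is an echo system such that
\begin{equation}\label{dense}
\err(U_n)\le n^{-1/2}+\g_n,\qquad n\in\N,
\end{equation}
and all of the following statements hold.
\begin{enumerate}
\item If $a\in\Z$, $m\in\N$, and $\La$ is either $\{a+mk:k\ge0\}$ or $\{a-mk:k\ge0\}$, then
\[
K(U_n,\La)\le\sqrt{8m}\big/\g_{\max(n,m,|a|)}\quad\hbox{for all }n.
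\]
\item $K(U_n,\La_j)\le2^{(j+3)/2}/\g_n$ for all $j$ and $n$.
\item If $\La\subset\N$ has zero entropy and positive lower density, then $K(U_n,\La)$ and $K(U_n,-\La)$ are finite for all $n$.
\item If $\La$ is a stationary random set that is almost surely nonempty, then, almost surely, $K(U_n,\La\cap\N)$ and $K(U_n,\La\cap(-\N))$ are finite for all $n$.
\item If $\La$ is a Bernoulli set of density $p\in(0,1)$, then, almost surely,
\[
K(U_n,\La\cap\N)\le4g_n^{-1/2}p^{-n/2}\quad\hbox{for all sufficiently large }n.
\]
\end{enumerate}
\end{theorem}
The system does not depend on $a$, $m$, $p$, on the set in (iii), or on the law in (iv). By (\ref{unif}), $\bigcup_nU_n$ is a dense linear subspace of $\ell_2$. Its members are determined by their values on any one of the listed sets.

The recovery is explicit. Let $\mathcal B_n(k,\La)$ be the family of blocks $b\subset\La$ with $o(b)=k$ and $|b|\ge n$. Put
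\[
W_n(k,\La)=\sum_{b\in\mathcal B_n(k,\La)}w(b),\qquad
(\RR y)(k)=\frac1{W_n(k,\La)}\sum_{b\in\mathcal B_n(k,\La)}\sqrt{w(b)}\,\langle y,h_b\rangle .
\]

\begin{theorem}\label{ThRec}
For each observation set in Theorem \ref{ThMain}, denoted here by $\La$, the assertion made there about $K(U_n,\La)$ also holds for the norm of $\RR:\ell_2(\La)\to\ell_2$. If $x\in U_n$, $\xi\in\ell_2$, $N\le\infty$, and $y$ is the restriction of $(x+\xi)\Ind_{[-N,N]}$ to $\La$, then
\[
\|\RR y-x\|\le\|\RR\|\left(\|\xi\|+\|x\|_{\ell_2(\{|k|>N\})}\right).
\]
\end{theorem}

\subsection*{Optimality}
The next bounds apply to all closed subspaces, however they are defined.

\begin{theorem}\label{ThLow}
Let $U\subset\ell_2$ be a closed subspace with $\err(U)\le\e$, where $0<\e<1$.
\begin{enumerate}
\item $K(U,\La)\ge1/\e$ for every $\La\ne\Z$, and $\max_aK(U,a+m\Z)\ge\sqrt{m-1}/\e$ for every $m\ge2$.
\item If $\La$ is a Bernoulli set of density $p\in(0,1)$, then
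$\E\,K(U,\La)^{-2}\le2p^{\,\e^{-2}-1}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{CorOpt}
\begin{enumerate}
\item Let $\g_n=n^{-1/2}$, $m\ge2$, and $n\ge\max(m,5)$. Then $\err(U_n)\le2/\sqrt n$ and $\max_aK(U_n,a+m\Z)\le\sqrt{8mn}$. For every closed subspace $V$ with $\err(V)\le2/\sqrt n$, the corresponding maximum is at least $\sqrt{mn/8}$.
\item Let $\g_n=(n\log(en))^{-1/2}$, and let $\La$ be a Bernoulli set of density $p\in(0,1)$. Then $\err(U_n)\le(1+o(1))/\sqrt n$ and, almost surely,
\[
\lim_{n\to\infty}\frac1n\log K(U_n,\La)=\frac12\log\frac1p .
\]
For every fixed sequence of closed subspaces $V_n$ with $\err(V_n)\le(1+o(1))/\sqrt n$, the corresponding lower limit is almost surely at least this large.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{ThEnt}
Let $U\subset\ell_2$ be a closed subspace with $\err(U)\le\e$, where $0<\e\le1/12$, and let $R=\lceil\e^{-2}\rceil$. Then there is a nonzero $x\in U$ with at most $4\e R$ nonzero terms in each interval $(\nu R,(\nu+1)R]$, $\nu\in\Z$.
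\end{theorem}
The zero set of this $x$ has lower density at least $1-4\e$. Counting the patterns in each interval shows that its topological entropy is at most $H(4\e)$, where $H(s)=-s\log s-(1-s)\log(1-s)$. Therefore, no family with $\err(U_n)\to0$ satisfies Theorem \ref{ThMain}(iii) with zero entropy replaced by entropy below a fixed positive number. The density assumption cannot be dropped either: this zero set has infinite subsets of density zero, and they have zero entropy.

\section{Applications to sparse sampling in continuous time}
The map $f\mapsto\{f(k)\}_{k\in\Z}$ is unitary from $PW_\pi$ onto $\ell_2$. Hence the results above apply to band-limited functions observed on subsets of $\Z$. To cover all real steps, we place the echo in the frequency domain.

For a measurable set $A\subset(-\pi,\pi)$, an open interval $I\subset(-\pi,\pi)$, and $d>0$, let
\begin{align*}
B_0(I,d)&=\{\om\in I:\ (\om+d\Z)\cap A=\emptyset\},\\
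B_1(I,d)&=\{\om\in I:\ (\om+d\Z)\cap A=\{\om\}\}.
\end{align*}
We call $A$ \emph{separating} if both sets have positive measure for all nonempty $I$ and all $d>0$. Such sets exist by Lemma \ref{lemA} below. Fix one of them, and fix an orthonormal basis $\{\varphi_l\}_{l\ge1}$ of $L_2(\R)$. Put
\[
\LL f(\om)=\sum_{l\ge1}\langle f,\varphi_l\rangle\cos(2^l\om).
\]

\begin{definition}
For $\Omega\ge\pi$ and an open dense set $E\subset\R$, let $\VV(E,\Omega)$ be the closed subspace of all $f\in PW_\Omega$ such that $F=\Ind_A\,\LL f$ almost everywhere on $E$.
\end{definition}
The measure of $E$ can be arbitrarily small. The condition $\Omega\ge\pi$ is only a choice of the unit of time.

\begin{theorem}\label{ThCT}
There are absolute constants $\delta_0,C>0$ such that the following holds for all $\Omega\ge\pi$ and all open dense $E\subset\R$.
\begin{enumerate}
\item If $|E|\le\delta_0$, then for every $f\in PW_\Omega$ there is a unique $\widetilde f\in\VV(E,\Omega)$ whose Fourier transform equals $F$ outside $E$, and
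\[
\|f-\widetilde f\|\le\|F\|_{L_2(E)}+C|E|^{1/4}\|f\|.
\]
\item For all real $a$ and $\Delta\ne0$, there is a finite $K=K(E,\Omega,a,\Delta)$ such that
\[
\|f\|^2\le K^2\sum_{k\ge0}|f(a+k\Delta)|^2,\qquad f\in\VV(E,\Omega).
\]
\end{enumerate}
\end{theorem}
The bound in (i) is unchanged by time shifts of $f$. It also controls the uniform error, since $\|f\|_{L_\infty}\le\sqrt{\Omega/\pi}\,\|f\|$ on $PW_\Omega$.

\subsubsection*{The case of functions that are not band-limited}
\begin{corollary}\label{CorCT}
The union $\VV$ of all spaces $\VV(E,\Omega)$ is a dense linear subspace of $L_2(\R)$. For all real $a$ and $\Delta\ne0$, each $f\in\VV$ is determined within $\VV$ by $\{f(a+k\Delta)\}_{k\ge0}$, with no knowledge of $E$ or $\Omega$.
\end{corollary}

\section{Proofs}
We begin with two lemmas. The first reduces Theorems \ref{ThMain} and \ref{ThRec} to estimates of weights.

\begin{lemma}\label{lemW}
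Suppose that an echo system satisfies
\begin{equation}\label{budget}
\sum_{b:\ o(b)=k,\ |b|=L}w(b)\le g_L/2,\qquad k\in\Z,\quad L\in\N.
\end{equation}
Then (\ref{dense}) holds. If $W=\inf_kW_n(k,\La)>0$, then $\RR(x|_\La)=x$ for all $x\in U_n$, and $K(U_n,\La)\le\|\RR\|\le W^{-1/2}$.
\end{lemma}

{\em Proof of Lemma \ref{lemW}.} The vectors $h_b$ are orthonormal. Put
\[
Px=\sum_{|b|\ge n}\langle x,h_b\rangle h_b,\qquad Gx=\sum_{|b|\ge n}\sqrt{w(b)}\,x(o(b))h_b .
\]
Then $U_n=\ker(P-G)$, and (\ref{budget}) gives $\|G\|^2\le\g_n^2/2\le1/2$. For $x\in\ell_2$, let $\widetilde x=(\Id-G)^{-1}(\Id-P)x$, so that
\[
\widetilde x=(\Id-P)x+G\widetilde x .
\]
Applying $P$ shows that $\widetilde x\in U_n$. The two terms on the right are orthogonal, so $\|\widetilde x\|^2\le2\|x\|^2$. Hence
\[
\|x-\widetilde x\|=\|Px-G\widetilde x\|\le\|Px\|+\g_n\|x\|.
\]
Since the blocks are disjoint, $\|Pe_k\|\le n^{-1/2}$. This proves (\ref{dense}).

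The identity $\RR(x|_\La)=x$ follows from (\ref{echo}). By the Cauchy--Schwarz inequality,
\[
|(\RR y)(k)|^2\le W^{-1}\sum_{b\in\mathcal B_n(k,\La)}|\langle y,h_b\rangle|^2 .
\]
Summation over $k$ and Bessel's inequality give $\|\RR\|\le W^{-1/2}$. $\Box$

\medskip
Enumerate the finite subsets of $\{0,1,2,\dots\}$ that contain $0$ as $P_1,P_2,\ldots$. For $\La\subset\Z$, let $S_i(\La)=\{t:t+P_i\subset\La\}$.

\begin{lemma}\label{lemT}
There are sets $T_i\subset\Z$ and numbers $\rho_i>0$ with the following properties. The sets $t+P_i$, where $i\in\N$ and $t\in T_i$, are pairwise disjoint. The relation
\begin{equation}\label{indep}
\lim_{N\to\infty}\frac1N\sum_{t=1}^N(\Ind_{T_i}(t)-\rho_i)\,\Ind_{S_i(\La)}(t)=0\quad\hbox{for all }i
\end{equation}
holds for every zero-entropy set $\La\subset\N$, and it holds almost surely for every stationary random set $\La$.
\end{lemma}

{\em Proof of Lemma \ref{lemT}.} We use three known facts. Let $\mu$ be the law of a $\{0,1\}$-valued process $u(t)$ with mean $\rho$ that is a factor of a Bernoulli shift; in particular, it is mixing.
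\begin{itemize}
\item[(a)] The only shift-invariant coupling of $\mu$ with an invariant measure of zero entropy is the product measure \cite{Fu}.
\item[(b)] For $\mu$-almost every $u$ the following holds: for every bounded stationary process $v$, the averages $N^{-1}\sum_{t=1}^Nu(t)v(t)$ converge almost surely. This is the return times theorem \cite{BFKO}.
\item[(c)] For $\mu$-almost every $u$, we have $N^{-1}\sum_{t=1}^N(u(t)-\rho)e^{it\om}\to0$ for all real $\om$. This is the Wiener--Wintner theorem \cite{WW} for a mixing system.
\end{itemize}

Let $\beta_j=2^{-j-1}(\max_{l\le j}|P_l|)^{-2}$. Mark the pairs $(j,s)\in\N\times\Z$ independently, each with probability $\beta_j$. Put $t\in T_i$ if $(i,t)$ is marked and there is no other marked pair $(j,s)$ with $j\ge i$ and $(s+P_j)\cap(t+P_i)\ne\emptyset$. This rule ensures the disjointness. Moreover,
\[
\rho_i:=\PP(0\in T_i)\ge\beta_i\Bigl(1-\sum_{j\ge i}\beta_j|P_i||P_j|\Bigr)\ge\beta_i/2 .
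\]
Each process $\Ind_{T_i}$ is a factor of the i.i.d.\ sequence of marks indexed by $s$. Let $\mu_i$ be its law. Fix a realization such that, for every $i$, the sequence $\Ind_{T_i}$ is generic for $\mu_i$ and satisfies the conclusions of (b) and (c).

Let $\La$ have zero entropy. Every limit point of the empirical measures of the pair $(\Ind_{T_i},\Ind_\La)$ is an invariant coupling of $\mu_i$ with a zero-entropy measure, so it is a product by (a). The continuous function $(u,v)\mapsto(u(0)-\rho_i)\prod_{s\in P_i}v(s)$ has integral zero for such a product. This gives (\ref{indep}).

Let $\La$ be stationary. By (b) and Birkhoff's theorem, the averages in (\ref{indep}) converge almost surely. Their second moments are
\[
\int\Bigl|\frac1N\sum_{t=1}^N(\Ind_{T_i}(t)-\rho_i)e^{it\om}\Bigr|^2d\sigma(\om),
\]
where $\sigma$ is the spectral measure of the uncentered stationary process $\Ind_{S_i(\La)}$. They tend to zero by (c) and dominated convergence. Hence the almost sure limit is zero. $\Box$

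\medskip
{\em Proof of Theorem \ref{ThMain}.} The system consists of three layers.

\emph{First layer.} For each $k\in\Z$, $L\in\N$, each sign $\pm$, and each residue $r$ modulo $L!$, take $|k|+1$ blocks of size $L$ in the set $\{t:\ t\equiv r \pmod{L!},\ \pm t\ge L\}$. Give each of them the origin $k$ and the weight
\[
\frac{g_L}{8\,L!\,(|k|+1)} .
\]

\emph{Second layer.} For each $k\in\Z$ and $L,j\in\N$, take one block of size $L$ in $\La_j$, with origin $k$ and weight $2^{-j}g_L/8$.

These are countably many requests for finitely many points from infinite sets. We meet them one point at a time, choosing each point with modulus more than twice that of the previous one. Then the blocks are disjoint, and their union $Z$ has $O(\log N)$ points in $[-N,N]$.

\emph{Third layer.} Let $I_r=(r!,(r+1)!]\cap\Z$ for $r\in\N$, and fix a bijection $r\mapsto(k(r),j(r))$ from $\N$ onto $\Z\times\N$. Take $T_i$ from Lemma \ref{lemT}. Whenever $t\in T_i\cap I_r$ and $t+P_i$ does not meet $Z\cup(-Z)$, include the two blocks $\pm(t+P_i)$, with origin $k(r)$ and weight
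\[
\frac{2^{-i-j(r)}g_{|P_i|}}{16\,|I_r|}.
\]

All blocks are disjoint. For a given origin and a given size $L$, the total weights in the three layers are $g_L/4$, $g_L/8$, and at most $g_L/8$. So (\ref{budget}) holds, and by Lemma \ref{lemW} it remains to bound $W_n(k,\La)$ from below uniformly in $k$.

(i) Let $L\ge M=\max(n,m,|a|)$. Then $m$ divides $L!$. The blocks of size $L$ in the first layer with the appropriate sign and with $r\equiv a\pmod m$ lie in $\La$. For each origin their total weight is $g_L/(8m)$. Summing over $L\ge M$, we get $W_n(k,\La)\ge\g_M^2/(8m)$.

(ii) The second layer gives $W_n(k,\La_j)\ge2^{-j}\g_n^2/8$.

(iii) We use only that $\La\subset\N$ has lower density $\alpha>0$ and satisfies (\ref{indep}). Fix $n$ and an integer $D\ge2n/\alpha$. Let $\mathcal I$ be the finite set of all $i$ with $|P_i|=n$ and $P_i\subset[0,D)$. In an interval of $D$ consecutive integers, all points of $\La$ except possibly the last $n-1$ belong to $\bigcup_{i\in\mathcal I}S_i(\La)$. So this union has lower density at least $\alpha/2$. Since $r!/|I_r|\to0$, relation (\ref{indep}) gives
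\[
\liminf_{r\to\infty}\frac1{|I_r|}\sum_{i\in\mathcal I}|T_i\cap S_i(\La)\cap I_r|\ge\frac\alpha2\min_{i\in\mathcal I}\rho_i>0 .
\]
Only $o(|I_r|)$ of the sets $t+P_i$ counted here meet $Z\cup(-Z)$. Hence there are $c>0$ and $r_0$ such that
\[
W_n(k(r),\La)\ge c\,2^{-j(r)},\qquad r\ge r_0 .
\]
Choose $j_0$ larger than all $j(r)$ with $r<r_0$. For every $k$, the pair $(k,j_0)$ corresponds to some $r\ge r_0$. Therefore $\inf_kW_n(k,\La)\ge c\,2^{-j_0}$. The third layer is symmetric, so the same bound holds for $-\La$.

(iv) By Birkhoff's theorem, the density of $\La\cap\N$ exists almost surely and equals the conditional probability of $\{0\in\La\}$ given the invariant $\sigma$-algebra. On the invariant event where it vanishes, $0\notin\La$ almost surely, and hence $\La=\emptyset$ almost surely. Thus the density is almost surely positive. By Lemma \ref{lemT}, the argument for (iii) applies to $\La\cap\N$. For the negative half-line, apply it to the stationary set $-\La$ and use the symmetry.

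(v) The first layer has $M=n!(|k|+1)$ blocks in $\N$ of size $n$ and origin $k$. They lie in $\La$ independently, each with probability $p^n$. By Chernoff's bound, the probability that fewer than $Mp^n/2$ of them do so is at most $\exp(-Mp^n/8)$. Further,
\[
\sum_{n\ge1}\sum_{k\in\Z}\exp\bigl(-n!(|k|+1)p^n/8\bigr)\le\sum_{n\ge1}\frac{16}{n!\,p^n}<\infty .
\]
By the Borel--Cantelli lemma, almost surely $W_n(k,\La\cap\N)\ge g_np^n/16$ for all large $n$ and all $k$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThRec}.} The preceding proof estimated $\inf_kW_n(k,\La)$, so Lemma \ref{lemW} gives the same bounds for $\|\RR\|$. The error estimate follows from $\RR y-x=\RR(y-x|_\La)$. $\Box$

\begin{remark}\label{remOld}{\rm
For the classes of \cite{D16} with $m\ge2$, we have $K(U(\delta,m),m\Z)=\infty$. Indeed, a member $\widetilde x$ is assembled from branches $x_d$, $|d|<m$. Each branch agrees with $x_0$ for $k\le0$ if $d>0$, and for $k\ge0$ if $d<0$. Their spectra vanish on disjoint $2\pi/m$-periodic sets $J_d$ of positive measure. Also $\widetilde x(mk)=x_0(mk)$ for all $k$, and $\widetilde x(mk-1)=x_1(mk)$ for $k\ge1$.

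Take a unit vector supported on $m\Z$ with spectrum in $J_0$, shift it far to the right by a multiple of $m$, and restrict it to $\N$. For any $\eta>0$, this gives $y$ supported on $m\N$ with $\|y\|\ge1-\eta$, whose spectral projection $x_0$ onto $J_1$ has norm at most $\eta$. The branches $x_1=x_0-y$ and $x_d=x_0$ for $d\ne1$ are admissible. They give $\|\widetilde x\|_{\ell_2(m\Z)}\le\eta$ and $\|\widetilde x\|\ge1-2\eta$.
}\end{remark}

In the proofs of Theorems \ref{ThLow} and \ref{ThEnt}, $Q$ is the orthogonal projection onto $U^\perp$ and $q_j=Qe_j$. Thus $\|q_j\|\le\e$, and $\langle r,q_j\rangle=r(j)$ for $r\in U^\perp$.

\medskip
{\em Proof of Theorem \ref{ThLow}.} (i) Let $u=e_k-q_k\in U$ and $\theta=\|q_k\|^2$. Then $\|u\|^2=u(k)=1-\theta>0$, so $\sum_{j\ne k}|u(j)|^2=\theta\|u\|^2$. Consequently, the sum of $K(U,\La)^{-2}$ over any family of disjoint sets $\La$ not containing $k$ is at most $\e^2$. Apply this to one set, or to the $m-1$ nonzero residue classes with $k=0$.

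(ii) First, for every nonzero $z\in\ell_2$ vanishing on $\La$,
\begin{equation}\label{angle}
K(U,\La)^{-1}\le\|Qz\|/\|z\|.
\end{equation}
To see this, put $u=z-Qz\in U$. If $u=0$, use $K(U,\La)\ge1$. Otherwise, since $\langle u,z\rangle=\|u\|^2$,
\[
\|u\|_{\ell_2(\La)}^2\le\min_c\|u-cz\|^2=\|u\|^2-\frac{\|u\|^4}{\|z\|^2}=\|u\|^2\frac{\|Qz\|^2}{\|z\|^2}.
\]

Let $\tau_j$, $j\in\Z$, be independent exponential variables with mean one. We may take $\La=\{j:\tau_j>s_0\}$, where $s_0=\log(1/p)$. Fix $k$. Let $r_s=r_s^{(k)}\in U^\perp$ be the component of $q_k$ orthogonal to the closed span of $\{q_j:j\ne k,\ \tau_j\le s\}$. The function $\phi(s)=\E\|r_s\|^2$ is nonincreasing, and $\phi(0)\le\e^2$.

If $j\ne k$ and $\tau_j\le s$, then $r_s(j)=0$. If $j\ne k$ and $s<\tau_j\le s+h$, then subtracting from $r_s$ its projection on $q_j$ shows that
\[
\|r_{s+h}\|^2\le\|r_s\|^2-\e^{-2}|r_s(j)|^2 .
\]
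Let $J\subset\Z\setminus\{k\}$ be finite, and condition on the set $\{j:\tau_j\le s\}$. Each $j\in J$ outside this set is the only index in $J$ with $\tau_j\in(s,s+h]$ with probability at least $(1-e^{-h})e^{-h|J|}$. These events are disjoint, so
\[
\phi(s)-\phi(s+h)\ge\e^{-2}(1-e^{-h})e^{-h|J|}\,\E\sum_{j\in J}|r_s(j)|^2 .
\]
Divide by $h$, let $h\to0$, and then let $J$ increase to $\Z\setminus\{k\}$. Since $|r_s(k)|^2\le\e^2\|r_s\|^2$, we obtain $-\phi'(s)\ge(\e^{-2}-1)\phi(s)$ for almost every $s$. If $\phi(s_0)>0$, the increment of the nonincreasing function $\log\phi$ on $[0,s_0]$ is at most the integral of its derivative. So, in all cases,
\begin{equation}\label{decay}
\E\|r^{(k)}_{s_0}\|^2\le\e^2p^{\,\e^{-2}-1}.
\end{equation}

If $k\notin\La$, apply (\ref{angle}) to all finitely supported $z$ that vanish on $\La$ and have $z(k)=1$. This gives $K(U,\La)^{-1}\le\|r^{(k)}_{s_0}\|$. Hence, with $N=\lfloor\e^{-2}\rfloor$,
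\[
K(U,\La)^{-2}\le\sum_{k=1}^N\|r^{(k)}_{s_0}\|^2+\Ind_{\{\{1,\dots,N\}\subset\La\}} .
\]
By (\ref{decay}), the expectation is at most $N\e^2p^{\,\e^{-2}-1}+p^N\le2p^{\,\e^{-2}-1}$. $\Box$

\medskip
{\em Proof of Corollary \ref{CorOpt}.} Statement (i) follows from Theorem \ref{ThMain}(i) with $0\le a<m$, Theorem \ref{ThLow}(i), and $m-1\ge m/2$.

In (ii), we have $g_n\ge(n(n+1)\log(en))^{-1}$, so Theorem \ref{ThMain}(v) gives the bound for the upper limit. Let $\err(V_n)\le\e_n$, where $\e_n^{-2}\sim n$. By Theorem \ref{ThLow}(ii) and Markov's inequality, for large $n$,
\[
\PP\bigl(K(V_n,\La)^{-2}>n^2p^{\,\e_n^{-2}}\bigr)\le\frac2{pn^2}.
\]
The Borel--Cantelli lemma gives the bound for the lower limit, in particular for $V_n=U_n$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThEnt}.} We use \cite[Theorem 1.4]{MSS}. Let $v_j$ be finitely many independent, finitely valued random vectors in a finite-dimensional Hilbert space, with $\sum\E v_jv_j^*=\Id$ and $\E\|v_j\|^2\le\eta$. Then $\|\sum v_jv_j^*\|\le(1+\sqrt\eta)^2$ with positive probability. The conclusion also holds if $\sum\E v_jv_j^*\le\Id$, since one can add deterministic vectors of small norm.

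Let $s=3\e\le1/4$, and define $\nu(j)$ by $j\in(\nu(j)R,(\nu(j)+1)R]$. For $|j|\le N$, take independent vectors in $\ell_2\oplus U^\perp$,
\[
v_j=\begin{cases}(sR)^{-1/2}e_{\nu(j)}\oplus0&\hbox{with probability }s,\\
0\oplus(1-s)^{-1/2}q_j&\hbox{with probability }1-s.\end{cases}
\]
Then $\sum\E v_jv_j^*\le\Id$ and $\E\|v_j\|^2\le2\e^2$. Also $(1+\sqrt2\e)^2\le1+s$, because $\e\le1/12$. Choose an outcome with $\|\sum v_jv_j^*\|\le1+s$, and let $\Gamma_N$ be the set of indices where the first alternative occurs. Let $\Gamma$ be a pointwise limit of a subsequence of $\Gamma_N$. The two diagonal components give
\[
|\Gamma\cap(\nu R,(\nu+1)R]|\le s(1+s)R\le\tfrac{15}4\e R,\qquad
\sum_{j\notin\Gamma}|r(j)|^2\le(1-s^2)\|r\|^2
\]
for all $\nu\in\Z$ and $r\in U^\perp$. So the restriction map $U^\perp\to\ell_2(\Gamma)$ is bounded below, and its adjoint $Q:\ell_2(\Gamma)\to U^\perp$ is onto. Choose $k\notin\Gamma$ and $z\in\ell_2(\Gamma)$ with $Qz=q_k$. Then $x=e_k-z$ is a nonzero element of $U$ supported on $\Gamma\cup\{k\}$. Finally, $\frac{15}4\e R+1\le4\e R$. $\Box$

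\begin{lemma}\label{lemA}
There exists a separating set.
\end{lemma}

{\em Proof of Lemma \ref{lemA}.} The measurable subsets of $(-\pi,\pi)$, modulo null sets, form a complete metric space with the distance $|A\triangle A'|$. Fix an interval $I\subset(-\pi,\pi)$ with rational endpoints and $r\in\N$. Let $\mathcal G$ be the family of sets $A$ such that $|B_0(I,d)|>0$ and $|B_1(I,d)|>0$ for all $d\in[1/r,r]$. By Baire's theorem, it suffices to show that $\mathcal G$ is open and dense.

Only the shifts $jd$ with $|j|\le J=\lceil2\pi r\rceil$ matter. Each of the two measures is the integral over $I$ of a product of $2J+1$ factors of the form $\Ind_A(\om+jd)$ or $1-\Ind_A(\om+jd)$. It is therefore jointly continuous in $(A,d)$. Since $[1/r,r]$ is compact, $\mathcal G$ is open.

To prove density, take any $A_0$ and an open dense set $O\subset\R$ of arbitrarily small measure. For each $d$, the set $I\cap\bigcap_{|j|\le J}(O-jd)$ is open and nonempty. It contains a nondegenerate compact interval, and the same interval serves all nearby $d$. Hence there are finitely many such intervals $C_l\subset I\cap O$ such that every $d\in[1/r,r]$ has an index $l$ with
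\begin{equation}\label{Cl}
C_l+jd\subset O,\qquad|j|\le J.
\end{equation}
Choose $2J+1$ interior points in each $C_l$, so that all chosen points are linearly independent over $\mathbb Q$. Let $S$ be the set of these points. The differences $t'-t$ over ordered pairs of distinct points of $S$ are distinct. Put $S_\beta=S+(-\beta,\beta)$, with $\beta>0$ so small that these differences are more than $4\beta$ apart, each $(t-\beta,t+\beta)$ lies in the interval $C_l$ for which $t$ was chosen, and
\[
2\beta<1/r,\qquad(2J+1)|S_\beta|<\min_l|C_l| .
\]
Let $A=(A_0\setminus O)\cup S_\beta$. Then $A\triangle A_0\subset O$ and $A\cap O=S_\beta$.

Given $d$, take $l$ as in (\ref{Cl}). The set $C_l\setminus\bigcup_{|j|\le J}(S_\beta-jd)$ has positive measure and lies in $B_0(I,d)$. For each of the $2J$ nonzero values of $j$, at most one pair $(t,t')\in S^2$ satisfies $|t'-t-jd|<2\beta$. So one of the $2J+1$ points $t$ chosen in $C_l$ is not the first member of any such pair. For this point, $(t-\beta,t+\beta)\subset B_1(I,d)$. Hence $A\in\mathcal G$. $\Box$

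\medskip
{\em Proof of Theorem \ref{ThCT}.} We use Zygmund's inequalities; see \cite[Chapter V, \S\S6, 8]{Zy} and \cite{Na}. If $g(\om)=\sum_{l\ge1}(a_le^{i2^l\om}+b_le^{-i2^l\om})$ has square-summable coefficients and $B\subset(-\pi,\pi)$ has positive measure, then
\begin{equation}\label{Zyg}
\|g\|_{L_4(-\pi,\pi)}\le C_0\|g\|_{L_2(-\pi,\pi)},\qquad\|g\|_{L_2(B)}\ge c_B\|g\|_{L_2(-\pi,\pi)} .
\end{equation}
Here $C_0$ is absolute, and $c_B>0$ depends only on $B$.

(i) On $PW_\Omega$, put $Pf=\F^{-1}(\Ind_EF)$ and $Gf=\F^{-1}(\Ind_{A\cap E}\LL f)$. By H\"older's inequality and (\ref{Zyg}), $\|G\|\le C_1|E|^{1/4}$ with an absolute $C_1$. Choose $\delta_0$ so that $C_1\delta_0^{1/4}\le1/2$. The requirements on $\widetilde f$ are equivalent to $\widetilde f=(\Id-P)f+G\widetilde f$. This equation has a unique solution, and $\|\widetilde f\|\le2\|f\|$. The estimate follows from $f-\widetilde f=Pf-G\widetilde f$.

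(ii) We first prove the estimate up to a compact term, and then remove that term by a uniqueness argument. Let $\Delta>0$ and $d=2\pi/\Delta$. For $Y\in L_2(\R/d\Z)$, put $c_k(Y)=\frac1{2\pi}\int_0^dY(\om)e^{ik\Delta\om}d\om$. Let $\Pi^+$ be the orthogonal projection that keeps the coefficients $c_k$ with $k\ge0$, and let $\Pi^-=\Id-\Pi^+$. The periodization
\[
Y_f(\om)=\sum_{j\in\Z}F(\om+jd)e^{ia(\om+jd)}
\]
is a bounded linear function of $f\in PW_\Omega$, and $c_k(Y_f)=f(a+k\Delta)$. By Parseval's identity, we have to show that $f\mapsto\Pi^+Y_f$ is bounded below on $\VV(E,\Omega)$.

Let $J=\lceil2\Omega/d\rceil$. Since $E$ is open and dense, there is an open interval $I\subset(-\pi,\pi)$ with $0<|I|<d$ such that $I+jd\subset E$ for $|j|\le J$. We regard $I$ as an arc of $\R/d\Z$. Choose $\psi\in C_c^\infty(I)$ with $0\le\psi\le1$ and $\psi=1$ on an open subinterval $I'$. Write $B_0=B_0(I',d)$ and $B_1=B_1(I',d)$. Put
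\[
\LL^\pm f(\om)=\frac12\sum_{l\ge1}\langle f,\varphi_l\rangle e^{\mp i2^l\om},\qquad
G^\pm f(\om)=\sum_{|j|\le J}u_j(\om)\,\LL^\pm f(\om+jd),
\]
where $u_j(\om)=\psi(\om)\Ind_A(\om+jd)e^{ia(\om+jd)}$ on $I$, and $G^\pm f=0$ off this arc. For $f\in\VV(E,\Omega)$, we have
\begin{equation}\label{split}
\psi Y_f=G^+f+G^-f .
\end{equation}
Moreover, almost everywhere,
\begin{equation}\label{onB}
Y_f=0\ \hbox{ on }B_0,\qquad|Y_f|=|\LL f|\ \hbox{ and }\ |G^\pm f|=|\LL^\pm f|\ \hbox{ on }B_1 .
\end{equation}

The operators $\Pi^-G^+$ and $\Pi^+G^-$ are compact. Indeed, by (\ref{Zyg}), the operator $f\mapsto u\,\LL^\pm f(\cdot+jd)$ from $L_2(\R)$ to $L_2(I)$ has norm at most a constant times $\|u\|_{L_4(I)}$. So it suffices to consider one such term with $u\in C_c^\infty(I)$. In that case,
\[
\bigl|c_k\bigl(u\,\LL^\pm\varphi_l(\cdot+jd)\bigr)\bigr|\le C_u\,(1+|k\Delta\mp2^l|)^{-2}.
\]
These numbers are square-summable over $l\ge1$ and $\pm k\le0$, so the composition with $\Pi^\mp$ is a Hilbert--Schmidt operator. The operator $\Pi^+\psi\Pi^-$ is also Hilbert--Schmidt, since its matrix entries are $O(|k-k'|^{-2})$ for $k\ge0>k'$. By (\ref{split}),
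\[
G^+f=\Pi^+(\psi\,\Pi^+Y_f)+\mathcal Kf,\qquad
\mathcal Kf=\Pi^-G^+f-\Pi^+G^-f+\Pi^+(\psi\,\Pi^-Y_f),
\]
and $\mathcal K$ is compact. Taking the norm on $B_1$ and using (\ref{onB}) and (\ref{Zyg}), we find $c>0$ such that
\begin{equation}\label{fred}
c\|f\|\le\|\Pi^+Y_f\|+\|\mathcal Kf\|,\qquad f\in\VV(E,\Omega).
\end{equation}

Suppose that $f\in\VV(E,\Omega)$ and $\Pi^+Y_f=0$. Then $Y_f$ has a one-sided Fourier series and vanishes on the set $B_0$ of positive measure. By the uniqueness theorem for the Hardy space $H^2$, $Y_f=0$. Hence $\LL f=0$ on $B_1$, and (\ref{Zyg}) gives $f=0$.

Now suppose that $f_n\in\VV(E,\Omega)$, $\|f_n\|=1$, and $\Pi^+Y_{f_n}\to0$. A subsequence converges weakly, and its limit is zero by the preceding paragraph. Along this subsequence $\mathcal Kf_n\to0$, which contradicts (\ref{fred}). This proves (ii) for positive steps. Interchanging the superscripts $+$ and $-$ gives the same conclusion for the samples with $k<0$, which covers negative steps. $\Box$

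\medskip
{\em Proof of Corollary \ref{CorCT}.} Both $\VV(E,\Omega)$ and $\VV(E',\Omega')$ lie in $\VV(E\cap E',\max(\Omega,\Omega'))$, and $E\cap E'$ is open and dense. So $\VV$ is linear, and uniqueness follows from Theorem \ref{ThCT}(ii). Density follows from Theorem \ref{ThCT}(i) with $|E|\to0$ and from the density of $\bigcup_\Omega PW_\Omega$ in $L_2(\R)$. $\Box$

\section{Discussion and future developments}
The results are consistent with Landau's density theorem \cite{La67}, because our classes are not defined by a restriction on the support of the spectrum. The adjustment has to be made before sampling, with access to the whole signal. Also, the echoes of a value may lie very far from it, so we make no claim about compression on finite time windows. We close with one extension and two open questions.
\begin{enumerate}
\item Estimate (\ref{dense}) and Theorem \ref{ThMain}(ii) do not refer to the additive structure of $\Z$. Transferring them by a bijection $\Z\to\Z^d$ gives an increasing family with dense union in $\ell_2(\Z^d)$, each member of which is stably sampled on every coset of every nonzero subgroup. For sequences, this provides the multidimensional extension asked about in \cite{D16}, although with a different degeneracy.
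\item The constants in Theorem \ref{ThMain}(iii)--(iv) and Theorem \ref{ThCT}(ii) are not explicit. It would be useful to find the best dependence on the real step $\Delta$ and on $|E|$.
\item For Bernoulli sets, Corollary \ref{CorOpt} determines the exponential rate of the optimal noise amplification. The subexponential factor remains open.
\end{enumerate}

\end{document}
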